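\documentclass{article}
\usepackage{fullpage}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]

\def\a{\bm{a}} \def\e{\bm{e}} \def\uu{\bm{u}} \def\vv{\bm{v}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\Hm{\mathbf{H}} \def\I{\mathbf{I}}
\def\Q{\mathbf{Q}} \def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}}
\def\Xs{\mathbf{X}^\star} \def\Xh{\widehat{\mathbf{X}}}
\def\Uh{\widehat{\mathbf{U}}} \def\Vh{\widehat{\mathbf{V}}}
\def\bPhi{\boldsymbol{\Phi}} \def\bSigma{\boldsymbol{\Sigma}} \def\zero{\mathbf{0}}
\def\JJ{\mathcal{J}} \def\LL{\mathcal{L}} \def\PP{\mathcal{P}} \def\QQ{\mathcal{Q}}
\def\RR{\mathcal{R}} \def\Sc{\mathcal{S}} \def\RF{\mathcal{RF}}
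\def\CCC{\mathbb{C}} \def\EEE{\mathbb{E}} \def\PPP{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Recovery Guarantees for\\ Damped Spectrally Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nuclear norm minimization (NNM) can locate the frequencies and damping ratios of a spectrally sparse signal through the peaks of a dual polynomial. Li, Mansour, and Wakin showed that, for an $M\times N$ data matrix with $K$ components, this works from $O(\mu_1K\max\{M,N\}\log^4(MN))$ random entries, where $\mu_1$ is explicit in the signal parameters. Their proof relies on a long matrix completion argument and on a generalization of Hilbert's inequality. In this work, we give a short proof whose only substantial outside ingredient is the matrix Bernstein inequality, applied in a single lemma. That lemma shows that a step of the golfing iteration contracts a suitable norm on the whole matrix space. The iteration can therefore be started from the matrix units as well, which removes the usual near-isometry estimate on the tangent space. The spectral parameters are handled by diagonal dominance on a window too short for the damping to matter. We obtain the full guarantees, with $\log^2$ in place of $\log^4$.
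\end{abstract}

\section{Introduction}

This paper concerns the recovery of a sum of a few damped complex sinusoids from uniform samples, some of which may be missing. Such signals occur in magnetic resonance spectroscopy and in modal analysis. When all samples are present, the MUSIC algorithm~\cite{schmidt} finds the frequencies and damping ratios by testing which sinusoids lie in the range of the data matrix.

Li, Mansour, and Wakin~\cite{lmw} interpreted this test as a search for the peaks of a dual polynomial of nuclear norm minimization (NNM), and so extended it to missing data. They proved three guarantees. Two are deterministic and describe the peaks. The third, which carries nearly all of the difficulty, gives a number of random samples that suffices for exact recovery in terms of the damping ratios and the frequency separation. Its proof adapts the completion analysis of Chen and Chi~\cite{chenchi} and quotes a singular value bound of Aubel and B\"olcskei~\cite{aubel}.

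We prove all three guarantees without quoting any result on matrix completion or on Vandermonde matrices. We keep the golfing iteration of Gross~\cite{gross}, but three observations remove most of the analysis that normally surrounds it.
\begin{itemize}
\item Everything that must be controlled during the iteration is a block of one block-diagonal matrix. A single Bernstein bound for that matrix replaces the separate spectral, row and column, and entrywise concentration estimates.
\item The same bound applies when the iteration starts from a matrix unit. This controls every entry of a feasible perturbation, so no near-isometry on the tangent space is needed.
\item If only an initial stretch of the samples is used, no sinusoid has time to decay much. Gershgorin's theorem then replaces the generalized Hilbert inequality.
\end{itemize}

Section~\ref{model} fixes the signal model, and Section~\ref{prior} compares our argument with earlier ones. The guarantees are stated in Section~\ref{main} and proved in Section~\ref{proofs}. Section~\ref{conc} concludes.

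\section{Signal Models}
\label{model}

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, which are dual under $\langle\X,\Q\rangle=\operatorname{Tr}(\Q^H\X)$. The range of $\X$ is $\RR(\X)$, the standard basis vectors are $\e_m$, and the matrix units are $\E_{mn}=\e_m\e_n^H$.

A damping ratio $r\in[0,1]$ and a frequency $f\in[0,1)$ determine a \emph{node} $z=re^{j2\pi f}$. Pairs with the same node are identified, which matters only when $r=0$. Put
\[
\a^v(z)=[1~~z~~\cdots~~z^{M-1}]^\top,\qquad \a(r,f)=\a^v(z)/\|\a^v(z)\|_2 .
\]
Let $\RF=\{(r_1,f_1),\ldots,(r_K,f_K)\}$ consist of $K$ distinct pairs, with nodes $z_1,\ldots,z_K$. In the multiple measurement vector setting, the data matrix is
\begin{equation}
\Xs=\A\D\bPhi^\top\in\CCC^{M\times N},\qquad \A=[\a^v(z_1),\ldots,\a^v(z_K)].
\label{data}
\end{equation}
Here $\D$ is an invertible diagonal matrix of amplitudes, and $\bPhi=(\phi_{nk})\in\CCC^{N\times K}$ has unit columns. We assume that $\bPhi$ has rank $K$, as the proofs in~\cite{lmw} do throughout. Thus $\RR(\Xs)=\RR(\A)$. We denote a truncated singular value decomposition (SVD) of $\Xs$ by $\U\bSigma\V^H$.

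In the single measurement vector setting, one arranges the samples in an $M\times N$ Hankel matrix with $N\ge K$. This matrix has the form~\eqref{data}, with $\bPhi$ a normalized Vandermonde matrix.

\section{Prior Work}
\label{prior}

\subsection{Matrix completion}

Cand\`es and Recht~\cite{candesrecht} proved exact completion by NNM using a dual certificate. Gross~\cite{gross} introduced the golfing scheme, which builds an approximate certificate from independent batches of samples, and Recht~\cite{recht} used it to give a short proof. These results require a bound on the entries of $\U\V^H$, which can cost a factor $K$ in the present model. For example, take $M=N$, undamped and well separated frequencies on the Fourier grid, $\D=\I$, and $\bPhi=\overline{\A}/\sqrt M$. Then $\U\V^H$ has diagonal entries $K/M$, and the sample size in~\cite{recht} is quadratic in $K$, whereas the one in~\cite{lmw} is linear.

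Chen~\cite{chen} removed this requirement by tracking row and column norms. His is the simplest earlier proof we know that is strong enough for our purpose. It uses an optimality criterion for approximate certificates and four concentration estimates: a near-isometry on the tangent space, a spectral bound, a row and column bound, and an entrywise bound. The argument of~\cite{chenchi}, which~\cite{lmw} follows, has the same architecture. Later work reduced the logarithmic factors through leave-one-out analysis~\cite{dingchen}, and then to a single logarithm through trace moments~\cite{hariri} or U-statistics~\cite{yan}. These sharper proofs are longer, and they retain the estimate on the tangent space.

We take the iteration from~\cite{gross}, sampling with replacement from~\cite{gross,recht}, and the use of row and column norms as a variance bound from~\cite{chen}. Norms that combine several rescaled quantities also appear in~\cite{yan} and in the nonconvex analysis of Cai, Lu, and You~\cite{cai}, whose ``sharp norm'' is close to ours. The points that we have not seen elsewhere are the block-diagonal map~\eqref{lift}, which reduces the probabilistic work to one estimate, and the use of matrix units in place of the near-isometry.

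\subsection{Vandermonde matrices}

Aubel and B\"olcskei~\cite[Theorem~5]{aubel} bound $\sigma_{\min}(\A)$ for nodes in the unit disk by means of the Montgomery--Vaaler extension of Hilbert's inequality~\cite{mv}. For undamped sinusoids there is a more elementary method, due to Ingham~\cite{ingham}: insert a window that makes the Gram matrix diagonally dominant. Discrete versions are given in~\cite{kunis,liao}. We adapt this method to damped nodes by shortening the window. We lose a constant factor relative to~\cite{aubel}, which is absorbed in the numerical constant of the sample size.

\section{Main Results}
\label{main}

The three statements below are those of~\cite{lmw}, with the same numbering. The \emph{dual polynomial} of $\Q\in\CCC^{M\times N}$ is $\QQ(r,f)=\Q^H\a(r,f)$.

\subsection{The full data case}

With full data, the dual solutions of NNM are the subgradients of the nuclear norm at $\Xs$, namely
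\begin{equation}
\Q=\U\V^H+\W,\qquad \U^H\W=\zero,\quad \W\V=\zero,\quad \|\W\|\le1 .
\label{form}
\end{equation}

\begin{Theorem}
\label{thmfull}
Let $M\ge K+1$, and let $\Q$ satisfy~\eqref{form} with $\|\W\|<1$. Then
\begin{equation}
\|\QQ(r,f)\|_2=1\ \text{ for }(r,f)\in\RF,\qquad
\|\QQ(r,f)\|_2<1\ \text{ for }(r,f)\notin\RF .
\label{peaks}
\end{equation}
\end{Theorem}

\subsection{The missing data case}

Let $\Omega$ be the set of observed positions, and let $\X_\Omega$ agree with $\X$ on $\Omega$ and vanish elsewhere. The NNM problem and its dual are
\begin{align}
&\min_{\X}\ \|\X\|_* \quad\text{s.t.}\quad \X_\Omega=\Xs_\Omega, \label{primal}\\
&\max_{\Q}\ \operatorname{Re}\langle\Xs,\Q\rangle \quad\text{s.t.}\quad \Q=\Q_\Omega,\ \ \|\Q\|\le1. \label{dual}
\end{align}

\begin{Theorem}
\label{thmmiss}
Let $\Xh$ solve~\eqref{primal}, with truncated SVD $\Uh\widehat{\bSigma}\Vh^H$, and let $\Q$ solve~\eqref{dual}. Then $\Q$ satisfies~\eqref{form} with $\Uh,\Vh$ in place of $\U,\V$. If $\|\W\|<1$, then $\|\QQ(r,f)\|_2=1$ when $\a(r,f)\in\RR(\Xh)$, and $\|\QQ(r,f)\|_2<1$ otherwise. If also $\RR(\Xh)\supseteq\RR(\Xs)$, then $\|\QQ(r,f)\|_2=1$ on all of $\RF$.
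\end{Theorem}

To state the sample complexity, let $\Delta_f$ be the smallest wrap-around distance between two of the frequencies, with $\Delta_f=1$ if $K=1$. For $r_1,\ldots,r_K>0$, define
\[
\gamma_M(r)=\int_0^M r^{2t}\,dt,\qquad
\LL=\min_{k}\frac1{r_k}\Big[\gamma_M(r_k)-\frac{c_2}{\Delta_f}\big(1+r_k^{2M}\big)\Big],\qquad
\mu_2=\frac NK\max_n\sum_{k=1}^K|\phi_{nk}|^2 .
\]
In~\cite{lmw}, $c_2$ is an unspecified constant inherited from~\cite{aubel}, where its value is $42/\pi$. We allow any $c_2\ge4$. The condition $\LL>0$ below is implicit in~\cite{lmw}, whose proof requires $\LL/M\ge1/\mu_1$.

\begin{Corollary}
\label{cor}
There is a numerical constant $c_1$ with the following property. Suppose that $\LL>0$ and
\[
\mu_1\ge\max\Big\{\frac M{\LL},\ \frac{\mu_2}{\sigma_{\min}^2(\bPhi)}\Big\}.
\]
Let $\Omega$ be uniformly distributed among the sets of a given size
\begin{equation}
|\Omega|\ge c_1\,\mu_1K\max\{M,N\}\log^2(MN).
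\label{size}
\end{equation}
Then, with probability at least $1-(MN)^{-2}$, the only solution of~\eqref{primal} is $\Xs$. Whenever this is so, every solution $\Q$ of~\eqref{dual} satisfies~\eqref{form}, and~\eqref{peaks} holds if $\|\W\|<1$.
\end{Corollary}

The version in~\cite{lmw} has $\log^4(MN)$ in~\eqref{size}. It follows from ours, because $\LL>0$ forces $M\ge5$ (Lemma~\ref{lemvand}) and hence $\log(MN)>1$. For general real matrices the $\log^2$ rate is already known~\cite{chen}; our contribution is the proof.

\section{Proofs}
\label{proofs}

\subsection{Proof for Theorem~\ref{thmfull}}

Split a unit vector as $\a=\a_\parallel+\a_\perp$ along $\RR(\U)$ and its orthogonal complement. By~\eqref{form}, $\Q^H\a=\V\U^H\a_\parallel+\W^H\a_\perp$, and the two terms are orthogonal. Hence
\begin{equation}
1-\|\Q^H\a\|_2^2=\|\a_\perp\|_2^2-\|\W^H\a_\perp\|_2^2 .
\label{pyth}
\end{equation}
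Since $\|\W\|<1$, this is zero if $\a\in\RR(\U)=\RR(\A)$ and positive otherwise.

It remains to recall the principle behind MUSIC. The polynomial $p(z)=\prod_k(z-z_k)$ has degree at most $M-1$, so $p(z)=\bm p^\top\a^v(z)$ for some $\bm p\in\CCC^M$, and $\bm p^\top\A=\zero$. Thus $\a^v(z)\in\RR(\A)$ forces $p(z)=0$. Therefore $\a(r,f)\in\RR(\A)$ exactly when $(r,f)\in\RF$. \qed

\subsection{Proof for Theorem~\ref{thmmiss}}

The optimal values of~\eqref{primal} and~\eqref{dual} agree, by the Hahn--Banach formula for the distance from a point to a subspace. Writing $\Xh=\sum_i\sigma_i\uu_i\vv_i^H$ for the truncated SVD, we get
\[
\sum_i\sigma_i=\operatorname{Re}\langle\Xs,\Q\rangle=\operatorname{Re}\langle\Xh,\Q\rangle=\sum_i\sigma_i\operatorname{Re}(\uu_i^H\Q\vv_i).
\]
As $\|\Q\|\le1$, this forces $\Q\vv_i=\uu_i$ and $\Q^H\uu_i=\vv_i$ for all $i$. So $\W=\Q-\Uh\Vh^H=(\I-\Uh\Uh^H)\Q$ has the properties in~\eqref{form}. The other claims follow from~\eqref{pyth} with $\Uh,\Vh$ in place of $\U,\V$, since $\a(r_k,f_k)\in\RR(\Xs)$. \qed

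\subsection{Proof for Corollary~\ref{cor}}

We use the matrix Bernstein inequality in the following form~\cite[Corollary~6.2.1]{tropp}. Let $\Y$ be a random complex $d_1\times d_2$ matrix with $\|\Y\|\le R$, $\|\EEE\Y\Y^H\|\le v$, and $\|\EEE\Y^H\Y\|\le v$. If $\Y_1,\ldots,\Y_b$ are independent copies of $\Y$ and $t>0$, then
\begin{equation}
\PPP\Big\{\Big\|\frac1b\sum_{i=1}^b\Y_i-\EEE\Y\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(\frac{-bt^2/2}{v+2Rt/3}\Big).
\label{bern}
\end{equation}

The first two lemmas hold for any matrix $\Xs=\U\bSigma\V^H$ of rank $K\ge1$. Let $\alpha$ be an upper bound on the Euclidean norms of the rows of $\U$ and $\V$, and put
\[
s=MN,\qquad \nu=\alpha^2s,\qquad \Z^\perp=(\I-\U\U^H)\Z(\I-\V\V^H),\qquad \PP_T\Z=\Z-\Z^\perp .
\]
Note that $\nu\ge1$, since $M\alpha^2\ge K$. To each $\Z\in\CCC^{M\times N}$ we attach a block-diagonal matrix with rectangular blocks: $\Z$ itself, one block for each row, and one block for each column. Its spectral norm is the norm that we track:
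\begin{equation}
\JJ(\Z)=\Z\ \oplus\ \bigoplus_{m=1}^M\frac{\e_m^H\Z\V}{\alpha}\ \oplus\ \bigoplus_{n=1}^N\frac{\U^H\Z\e_n}{\alpha},
\qquad \|\Z\|_\diamond=\|\JJ(\Z)\|.
\label{lift}
\end{equation}
The two dimensions of $\JJ(\Z)$ add up to $(M+N)(K+2)\le6s$. The norm of a block-diagonal matrix is the largest norm of a block, so
\begin{equation}
\|\Z\|\le\|\Z\|_\diamond,\qquad \|\U\V^H\|_\diamond=1,\qquad \|\E_{mn}\|_\diamond=1 .
\label{unit}
\end{equation}
A \emph{batch} consists of $b$ independent uniform positions $\omega_1,\ldots,\omega_b$ in an $M\times N$ matrix. Its sampling operator is $\Sc\F=\frac sb\sum_{i=1}^bF_{\omega_i}\E_{\omega_i}$.

\begin{Lemma}
\label{lemstep}
For each fixed $\Z$, with probability at least $1-6s\,e^{-b/(80\nu)}$,
\[
\|\PP_T\Z-\Sc\PP_T\Z\|_\diamond\le\tfrac14\|\Z\|_\diamond .
\]
\end{Lemma}

\begin{proof}
We may assume $\|\Z\|_\diamond=1$. Put $\F=\PP_T\Z$. Its $m$-th row is
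\[
\e_m^H\F=(\e_m^H\Z\V)\V^H+(\e_m^H\U)\U^H\Z(\I-\V\V^H),
\]
a sum of two orthogonal vectors of norm at most $\alpha$. So every row of $\F$, and by symmetry every column, has squared norm at most $2\alpha^2$. Moreover,
\[
|F_{mn}|=\big|(\e_m^H\Z\V)(\V^H\e_n)+(\e_m^H\U)(\U^H\Z\e_n)-(\e_m^H\U)(\U^H\Z\V)(\V^H\e_n)\big|\le3\alpha^2 .
\]
For a uniform position $\omega$, let $\Y=sF_\omega\JJ(\E_\omega)$. Then $\EEE\Y=\JJ(\F)$, and $\|\Y\|\le3\nu$ by~\eqref{unit}. The matrix
\[
\frac1s\,\EEE\Y\Y^H=\sum_{m,n}|F_{mn}|^2\,\JJ(\E_{mn})\JJ(\E_{mn})^H
\]
is block diagonal. Its first block is diagonal, with the squared row norms of $\F$ as entries. The block attached to a row or column receives only the terms whose position $(m,n)$ lies in that row or column, and each such term has norm at most $|F_{mn}|^2$. Every block therefore has norm at most $2\alpha^2$, so $\|\EEE\Y\Y^H\|\le2\nu$. In the same way, $\|\EEE\Y^H\Y\|\le2\nu$. Since $\JJ(\Sc\F)$ is an average of $b$ independent copies of $\Y$, the claim is~\eqref{bern} with $t=1/4$.
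\end{proof}

\begin{Lemma}
\label{lemcomp}
Let $s\ge2$, and let $\Omega$ be uniform of a given size $|\Omega|\ge5000\,\nu\log^2s$. With probability at least $1-s^{-2}$, the only solution of~\eqref{primal} is $\Xs$.
\end{Lemma}

\begin{proof}
Put $L=\lceil\log_4(12s)\rceil\le5\log s$ and $b=\lceil800\,\nu\log s\rceil$, so that $Lb\le|\Omega|$. Draw $L$ independent batches, with operators $\Sc_1,\ldots,\Sc_L$, and then add uniformly chosen new positions until there are $|\Omega|$ distinct ones. By symmetry the resulting set is uniform, so we may take it to be $\Omega$.

From each of the $s+1$ starting points $\Z_0=\U\V^H$ and $\Z_0=\E_{mn}$, run the iteration
\[
\Z_l=\PP_T\Z_{l-1}-\Sc_l\PP_T\Z_{l-1},\qquad l=1,\ldots,L.
\]
The operator $\Sc_l$ is independent of $\Z_{l-1}$. By Lemma~\ref{lemstep} and~\eqref{unit}, all of these runs satisfy $\|\Z_l\|\le\|\Z_l\|_\diamond\le4^{-l}$ for all $l\le L$, except with probability at most $(s+1)L\cdot6s\cdot s^{-10}\le24s^{-7}\le s^{-2}$. Assume that they do.

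Let $\Hm$ be any matrix that vanishes on $\Omega$. The difference $\Z_{l-1}-\Z_l$ is $\Z_{l-1}^\perp$ plus a matrix supported on $\Omega$, so $\langle\Hm,\Z_{l-1}-\Z_l\rangle=\langle\Hm^\perp,\Z_{l-1}\rangle$. Summing over $l$ gives
\begin{equation}
|\langle\Hm,\Z_0\rangle|
=\Big|\sum_{l=0}^{L-1}\langle\Hm^\perp,\Z_l\rangle+\langle\Hm,\Z_L\rangle\Big|
\le|\langle\Hm^\perp,\Z_0\rangle|+\frac13\|\Hm^\perp\|_*+\frac{\|\Hm\|_*}{12s}.
\label{tele}
\end{equation}
First add up~\eqref{tele} over the $s$ matrix units. This yields
\begin{equation}
\|\Hm\|_*\le\sum_{m,n}|H_{mn}|\le\frac{4s}3\|\Hm^\perp\|_*+\frac1{12}\|\Hm\|_*,
\qquad\text{so}\qquad \|\Hm\|_*\le2s\|\Hm^\perp\|_* .
\label{inj}
\end{equation}
Next take $\Z_0=\U\V^H$, for which $\langle\Hm^\perp,\Z_0\rangle=0$. Then~\eqref{tele} and~\eqref{inj} give
\begin{equation}
|\langle\Hm,\U\V^H\rangle|\le\tfrac12\|\Hm^\perp\|_* .
\label{nsp}
\end{equation}
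Finally, let $\U_1\bSigma_1\V_1^H$ be a truncated SVD of $\Hm^\perp$. As $\U^H\U_1=\zero$ and $\V^H\V_1=\zero$, the matrix $\U\V^H+\U_1\V_1^H$ has spectral norm one. Pairing it with $\Xs+\Hm$, and using~\eqref{nsp} and~\eqref{inj}, we obtain
\[
\|\Xs+\Hm\|_*\ge\|\Xs\|_*+\operatorname{Re}\langle\Hm,\U\V^H\rangle+\|\Hm^\perp\|_*\ge\|\Xs\|_*+\frac{\|\Hm\|_*}{4s}.
\]
Thus every other feasible matrix has a strictly larger nuclear norm than $\Xs$.
\end{proof}

We now return to the model~\eqref{data} in order to bound $\alpha$.

\begin{Lemma}
\label{lemvand}
If $c_2\ge4$ and $\LL>0$, then $M>4K$ and $\sigma_{\min}^2(\A)\ge\LL/10$.
\end{Lemma}

\begin{proof}
Let $\rho=\min_kr_k$ and $\gamma=\gamma_M(\rho)$. From $0<\rho\LL\le\gamma-4/\Delta_f$ and $\Delta_f\le1/K$ we get
\[
M\ge\gamma>4/\Delta_f\ge4K .
\]
Also $\gamma\log(\rho^{-2})=1-\rho^{2M}\le1$, so $\rho^2\ge1-1/\gamma>3/4$.

Put $d=\lceil\gamma/2\rceil$ and define a triangular window $(w_t)$ by
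\[
g(\zeta)=(1+\zeta+\cdots+\zeta^{d-1})^2=\sum_{t=0}^{M-1}w_t\zeta^t .
\]
This is possible because $2d-2<\gamma\le M$, and we have $0\le w_t\le d$. The Hermitian matrix $\G=\A^H\operatorname{diag}(w_t)\A$ has entries $G_{kl}=g(\bar z_kz_l)$ and satisfies $\G\preceq d\,\A^H\A$.

On the diagonal, $r_k^{2t}\ge1-t/\gamma$ and $d-1<\gamma/2$ give $\sum_{t=0}^{d-1}r_k^{2t}\ge3d/4$. Hence $G_{kk}\ge9d^2/16$.

Off the diagonal, let $\zeta=\bar z_kz_l$, and let $\theta\le1/2$ be the wrap-around distance between $f_k$ and $f_l$. Then
\[
|1-\zeta|^2\ge4|\zeta|\sin^2(\pi\theta)\ge12\theta^2,
\qquad\text{so}\qquad
|G_{kl}|=\frac{|1-\zeta^d|^2}{|1-\zeta|^2}\le\frac1{3\theta^2}.
\]
In each of the two half circles starting at $f_k$, the $i$-th other frequency lies at distance at least $i\Delta_f$. Since $1/\Delta_f<\gamma/4\le d/2$,
\[
\sum_{l\ne k}|G_{kl}|\le\frac2{3\Delta_f^2}\sum_{i\ge1}\frac1{i^2}\le\frac{\pi^2d^2}{36}<\frac{5d^2}{16}.
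\]
By Gershgorin's theorem, $\lambda_{\min}(\G)\ge d^2/4$. Therefore $\sigma_{\min}^2(\A)\ge d/4\ge\gamma/8\ge\rho\LL/8\ge\LL/10$.
\end{proof}

We can now prove the corollary. By Lemma~\ref{lemvand}, $\Xs$ has rank $K$, with $\RR(\U)=\RR(\A)$ and $\RR(\V)=\RR(\overline{\bPhi})$. So $\U=\A\B$ for a matrix $\B$ of norm $1/\sigma_{\min}(\A)$, and likewise for $\V$ and $\overline{\bPhi}$. The rows of $\A$ and $\bPhi$ have squared norms at most $K$ and $\mu_2K/N$, respectively. As in~\cite{lmw}, it follows that
\[
\|\e_m^H\U\|_2^2\le\frac{10K}{\LL}\le\frac{10\mu_1K}M,\qquad
\|\e_n^H\V\|_2^2\le\frac{\mu_2K}{N\sigma_{\min}^2(\bPhi)}\le\frac{\mu_1K}N .
\]
We may thus take $\alpha^2=10\mu_1K/\min\{M,N\}$, that is, $\nu=10\mu_1K\max\{M,N\}$. Lemma~\ref{lemcomp} gives the recovery claim with $c_1=5\cdot10^4$. When $\Xs$ solves~\eqref{primal}, Theorem~\ref{thmmiss} shows that every dual solution satisfies~\eqref{form}. Since $M>4K$, Theorem~\ref{thmfull} then gives~\eqref{peaks} if $\|\W\|<1$. \qed

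\paragraph{Remark.}
On the event used in Lemma~\ref{lemcomp}, a dual solution with $\|\W\|<1$ does exist. By~\eqref{nsp} and the Hahn--Banach theorem, there is a matrix $\W_0$ with $\|\W_0\|\le1/2$ and $\langle\Hm^\perp,\W_0\rangle=-\langle\Hm,\U\V^H\rangle$ for all $\Hm$ vanishing on $\Omega$. Then $\Q=\U\V^H+\W_0^\perp$ is orthogonal to all such $\Hm$, so it is supported on $\Omega$. It has norm one and $\langle\Xs,\Q\rangle=\|\Xs\|_*$, so it solves~\eqref{dual}.

\section{Conclusion}
\label{conc}

We have derived the guarantees of Li, Mansour, and Wakin from one Bernstein bound, a telescoping sum, and Gershgorin's theorem. Lemmas~\ref{lemstep} and~\ref{lemcomp} do not use the signal model, so they also form a complete proof of exact completion for complex rectangular matrices under a bound on the row norms of $\U$ and $\V$ alone. We have not optimized the constants. The argument does not reach the single logarithm of~\cite{hariri,yan}, and it would be interesting to know whether that rate has an equally short proof.

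\end{document}
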